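# Mixed-Strategy Controller Placement against Node-targeted Attacks Is EXP-Complete, Even at Bounded Degree and Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the zero-sum game in which an operator places $M$ controllers in a $V$-node network, an attacker simultaneously removes $K$ nodes, and the payoff is the number of nodes that can still reach a controller. The budgets $K$ and $M$ are part of the input. We prove that comparing the mixed-strategy value with a threshold is EXP-complete, which settles an open problem. This holds on connected networks whose graph bandwidth, and hence degree and pathwidth, is bounded by a large constant. On such networks the problem with rational thresholds requires deterministic time $2^{\Omega(V)}$, approximating the value within $2^{-V}$ is EXP-hard, and any mixed-integer linear program whose optimum is the value must have exponential size in the worst case. None of these statements uses an unproved assumption. We also show that the operator's pure-strategy problem is NP-complete on trees.

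**KEYWORDS**
service networks, controller placement, node attacks, mixed strategies, compact formulations, computational complexity

## 1 | INTRODUCTION

In a service network, such as a software defined network, a node works only as long as it can reach a controller. The operator installs controllers at $M$ nodes. An attacker removes $K$ nodes, together with their links and any controllers they hold. The operator wants many nodes to keep working, and the attacker wants few.

Fortz, Mycek, Pióro and Tomaszewski [11] describe the two problems that arise when one side commits first and the other responds. For the attacker's problem they replace an iterative method, based on a growing list of placements, by compact integer programs. They leave the operator's problem for later study, and they present both problems as aspects of one game.

When neither side observes the other, the relevant quantity is the value of this game in mixed strategies. It is computed by linear programming over lists of placements and attacks [14, 16], so the question of [11] returns: can the lists be replaced by a compact model? Gutowski, Junosza-Szaniawski, Lauerbach and Wolff [12] classified the pure-strategy problems, but left the hardness of the mixed game open.

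We show that the mixed game is EXP-complete, and therefore has no polynomial-time algorithm, whether or not P = NP. In the worst case, writing down the whole payoff matrix is optimal up to the constant in the exponent. No compact mixed-integer linear program has the value as its optimum. All this holds for networks that are chains of constant-size layers, on which both pure-strategy problems belong to NP. The reason is that a network with $O(k)$ nodes can encode any system of $2^k$ linear inequalities whose coefficients are computable in space $O(k)$.

We also prove that the operator's pure-strategy problem is NP-complete on trees. Unless P = NP, this refutes the conjecture of [12] that it is polynomial for bounded treewidth.

The paper is organized as follows. Section 2 reviews related work, and Section 3 states the problems and results. Section 4 turns linear systems into an auxiliary game on words, and Section 5 realizes that game in a network. Section 6 derives the lower bounds, Section 7 treats trees, and Section 8 concludes. The longer proofs are in the appendices.

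## 2 | RELATED WORK

The game comes from [18, 11]. Mixed strategies over restricted lists are considered in [14], and a double-oracle method is applied in [16]. The closest work is [12]. It proves that the attacker's problem is NP-complete, that the operator's problem is $\Sigma_2^p$-complete, and that best responses to mixed strategies are NP-hard to find. It also notes that the mixed game is in EXP and that optimal strategies may need exponential support. Large support alone does not make the value hard to compute: in their example, a clique, the value has a closed form.

Zero-sum games whose payoffs are given by an arbitrary Boolean circuit are EXP-complete, as shown by Feigenbaum, Koller and Shor [9]. Ianovski [13] extended this to Boolean formulas, and Fortnow et al. [10] studied approximation. In those results the payoff rule is part of the input. Here the rule is fixed, all nodes have unit weight, and the players are restricted only by their budgets. Security games with bilinear payoffs behave differently, since they are polynomially equivalent to a best-response problem [19].

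We borrow several ideas. Computations are expressed by Horn inequalities as in [6, 9]. Compiling linear systems into constraints on marginal distributions is in the spirit of [5, 17], and describing exponentially large instances by automata follows [8]. A matching-pennies side game that forces randomization is familiar from [4]. The approximation bound uses the refereed games of Feige and Kilian [7] and the sequence form [15]. The result on trees adapts the Sidon-set reduction of Caprara et al. [2] for bilevel knapsack.

## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

A network is a connected undirected graph $\mathcal G$ with $V$ nodes. A placement $s$ is a set of $M$ nodes, and an attack $a$ is a set of $K$ nodes. A node *survives* if it lies in a component of $\mathcal G-a$ that meets $s$. The number of surviving nodes is $V(s,a)$, and we use this notation for node sets of any size. The value of the game is
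$$\operatorname{val}=\operatorname{val}(\mathcal G,K,M)=\max_{p}\ \min_{a}\ \mathbb E_{s\sim p}V(s,a),$$
where $p$ ranges over probability distributions on placements.

A network has *bandwidth* at most $\beta$ if its nodes can be numbered $1,\dots,V$ so that the numbers of adjacent nodes differ by at most $\beta$. Its degrees are then at most $2\beta$, and its pathwidth and treewidth are at most $\beta$. EXP is the class of problems decidable in deterministic time $2^{\operatorname{poly}(n)}$. It strictly contains P [1].

### 3.2 | Problem description

**Game Value Problem (GVP).** Given $\mathcal G,K,M$ and a rational threshold $t$, decide whether $\operatorname{val}\ge t$.

**Controller Placement Optimization Problem (CPOP), decision version.** Given $\mathcal G,K,M$ and an integer $t$, decide whether $\max_s\min_aV(s,a)\ge t$.

Each player has at most $2^V$ pure strategies, so linear programming computes the value in time $2^{O(V)}$.

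### 3.3 | Example

Take the complete graph on four nodes and $K=M=2$, as in [12]. An operator who commits first gets 0, and an attacker who commits first concedes 2. In simultaneous play two nodes survive unless the attacker guesses both controllers, so the value is $2(1-\frac16)=\frac53$. Our construction uses the same effect: a component fails only if several guesses are all correct.

### 3.4 | Results

There is a constant $\beta$ for which Theorems 1–3 hold.

**Theorem 1.** *On networks of bandwidth at most $\beta$:*

*(a) GVP is EXP-complete, even for integer thresholds;*

*(b) for some $\varepsilon>0$, no deterministic algorithm solves GVP in time $O(2^{\varepsilon V})$ on all instances whose rational threshold has at most $V$ bits.*

**Theorem 2.** *On networks of bandwidth at most $\beta$, computing a number within $2^{-V}$ of the value is EXP-hard. In particular, no deterministic algorithm reaches additive accuracy $\epsilon$ in time polynomial in $V$ and $\log(1/\epsilon)$.*

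**Theorem 3.** *There are infinitely many instances of bandwidth at most $\beta$ whose value, in lowest terms, has a denominator with $2^{\Omega(V)}$ digits. Every rational mixed-integer linear program whose optimum equals such a value has encoding length $2^{\Omega(V)}$.*

**Theorem 4.** *The decision version of CPOP is NP-complete on trees.*

## 4 | LINEAR SYSTEMS AS CHAIN GAMES

### 4.1 | Linear-space families

A *linear-space family* assigns to every binary string $\omega$ of length $k\ge1$ an integer matrix $A=A(\omega)$. Its rows and columns are numbered $0,\dots,2^k-1$, and $|A_{rj}|\le2^k$. We require that a fixed, always halting deterministic Turing machine computes $A_{rj}$ from $(\omega,r,j)$ in space $O(k)$. The matrix represents the system
$$A\xi\ge0,\qquad \xi\in[0,1]^{2^k},\qquad \xi_0=1 .$$
The variable $\xi_0$ supplies constant terms. The *violation* of the system is
$$\delta=\min_{\xi\in[0,1]^{2^k},\ \xi_0=1}\ \max_r\ \max\{0,-(A\xi)_r\}.$$
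Thus $\delta=0$ exactly when the system is feasible. We can always increase $k$ by padding $\omega$ and adding zero rows and columns.

### 4.2 | Chain games

A *chain game* of length $m\ge1$ over finite alphabets $\Sigma,\Gamma$ consists of relations $R_1,\dots,R_{m-1}\subseteq\Gamma^2$ and weights
$$h_i:\Sigma\times\Gamma\to\{0,\tfrac18,\tfrac14,\tfrac12\},\qquad i=1,\dots,m.$$
A word $y\in\Gamma^m$ is *admissible* if $(y_i,y_{i+1})\in R_i$ for all $i<m$. At least one admissible word must exist.

The minimizer chooses any $x\in\Sigma^m$, the maximizer chooses an admissible $y$, and the payoff is $\prod_ih_i(x_i,y_i)$. The value in mixed strategies is denoted by $\nu$. Clearly $0\le\nu\le2^{-m}$.

**Theorem 5.** *For every linear-space family there are alphabets $\Sigma,\Gamma$ and a constant $c$ with the following property. From $\omega$ of length $k$ one can compute in polynomial time a chain game over $\Sigma,\Gamma$ of length $m\in[k,ck]$, and a number $\nu_0=2^{-e_0}$ with integer $e_0\in[1,ck]$, such that*
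$$2^{-ck}\delta\ \le\ \nu-\nu_0\ \le\ \delta .$$

The proof is given in Appendix A.

## 5 | CHAIN GAMES AS SERVICE NETWORKS

### 5.1 | The network

Fix a chain game. The elements of $\Gamma\times\mathbb Z_8$ are called *play letters*, and $*$ is an additional *test letter*. Let $q=8|\Gamma|+1$ be the number of these letters. Letters in positions $i$ and $i+1$ are *compatible* if both are $*$, or if both are play letters whose first components form a pair in $R_i$. Put
$$D=96q^2,\qquad Q=|\Sigma|D+1.$$
Choose any even $W\ge128q^2Q$, and put
$$T=\tfrac32W,\qquad N=4W,\qquad \kappa=T+N(q-1).$$
These numbers do not depend on $m$.

The network has $m$ layers. Layer $i$ contains the following nodes.

- A *spine node* $c_i$, adjacent to $c_{i+1}$ if $i<m$.
- A clique of $T$ nodes. Of these, $Q-1$ are *sites*, indexed by $\Sigma\times\{1,\dots,D\}$ and adjacent to $c_i$. The others are *fillers*.
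- One *shadow* for each site, adjacent to $c_i$.
- $T-1$ *pads*.
- $N$ *blocks*. A block has $q$ *switches*, one for each letter. It also has $2W$ *play leaves*, adjacent to all its switches with play letters, and $W$ *test leaves*, adjacent to its switch with letter $*$.

A play letter $(y,g')$ *covers* the site $(x,g)$ of layer $i$ if
$$(g+g')\bmod 8\ <\ 8h_i(x,y).$$
If one of $g,g'$ is fixed and the other is uniformly random, this happens with probability $h_i(x,y)$.

Let $\Pi_i(*)$ consist of $c_i$ and the pads of layer $i$. For a play letter $\gamma$, let $\Pi_i(\gamma)$ consist of the fillers of layer $i$, its sites covered by $\gamma$, and the shadows of its other sites. Each of these sets has $T$ nodes.

Finally, add *conflict links*. Every switch with letter $\gamma$ in layer $i$ is joined to

- all nodes of $\Pi_i(\gamma)$;
- all switches of layer $i$, in all blocks, that have a different letter;
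- all switches of the neighboring layers that have an incompatible letter.

The network is connected. Its layers have constant size, and every link stays within a layer or joins consecutive layers. Hence its bandwidth is bounded by a constant.

### 5.2 | Regular attacks

Let $a_i(\gamma)$ consist of $\Pi_i(\gamma)$ and all switches of layer $i$ whose letter is not $\gamma$. Then $|a_i(\gamma)|=\kappa$. A *regular attack* is a union $\bigcup_ia_i(\gamma_i)$ in which consecutive letters are compatible. It removes an end of every conflict link, and it is of one of two kinds.

- In the *test attack* all letters are $*$. Each clique is a component. Each block leaves a star with $W+1$ nodes, formed by a switch and the test leaves. All other remaining nodes are isolated.
- In a *play attack* all letters are play letters. The spine nodes and the remaining sites and shadows form the *spine component*, which has exactly $Q$ nodes per layer. Each block leaves a star with $2W+1$ nodes, formed by a switch and the play leaves. All other remaining nodes are isolated.

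The test attack makes the operator put one controller in each clique. In a play attack the spine component then fails only if all these controllers are hit, which reproduces the payoff of the chain game. A second controller per layer is hidden among the leaves. It deters irregular attacks, because an intact conflict link merges many stars.

### 5.3 | The value of the network

Define
$$\lambda=\frac{W}{16q^2},\qquad \mu=\frac{2W}3+1,\qquad Z=1+\frac{5W}3+\frac{Q(1-\nu)}3 .$$
The numbers $\lambda$ and $\mu$ act as the prices of an attacked node and of a controller.

**Lemma 6.** *There is a random placement $s$ of $2m$ controllers such that, for every node set $a$,*
$$\mathbb E\,V(s,a)\ \ge\ mZ-\lambda(|a|-m\kappa).$$

**Lemma 7.** *There is a random regular attack $a$, equal to the test attack with probability $2/3$, such that, for every node set $s$,*
$$\mathbb E\,V(s,a)\ \le\ mZ+\mu(|s|-2m).$$

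The proofs are given in Appendix B.

**Theorem 8.** *Fix $\Sigma,\Gamma$ and $W$. Given chain games over $\Sigma,\Gamma$ with lengths $m_j$, values $\nu_j$ and total length $m$, one can construct in polynomial time a network with $\Theta(m)$ nodes and bounded bandwidth such that*
$$\operatorname{val}(\mathcal G,m\kappa,2m)=m\Big(1+\frac{5W}3+\frac Q3\Big)-\frac Q3\sum_jm_j\nu_j. \tag{1}$$

**Proof.** Arrange the networks of the individual games in a row. Join a pad in the last layer of each network to a filler in the first layer of the next.

Additional links cannot hurt the operator. Summing Lemma 6 over the networks gives "$\ge$" in (1), since the terms with $\lambda$ cancel.

For the converse, use the attacks of Lemma 7, with one common coin deciding between test and play. Every additional link then loses an end. Summing Lemma 7 gives "$\le$". ∎

**Corollary 9.** *For every linear-space family one can compute from $\omega$, in polynomial time, a GVP instance with $6k\le V=O(k)$, where $k=|\omega|$, whose threshold $t$ has at most $V$ bits and satisfies*
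$$2^{-V/2}\delta\ \le\ t-\operatorname{val}\ \le\ V\delta. \tag{2}$$
*Its bandwidth is bounded by a constant that depends only on the family.*

**Proof.** Apply Theorem 8 to the single game of Theorem 5. Let $t$ be the right-hand side of (1) with $\nu_0$ in place of $\nu$. Then $t-\operatorname{val}=\frac13Qm(\nu-\nu_0)$, and $1\le\frac13Qm\le V$. Moreover $0\le t\le V$, and the denominator of $t$ divides $3\cdot2^{e_0}$. Since $V\ge kW$ and $c$ does not depend on $W$, a sufficiently large constant $W$ gives all the claims. ∎

## 6 | COMPLEXITY OF GVP

Only finitely many linear-space families are used below. We take $\beta$ to be the largest of their bandwidth bounds.

### 6.1 | Exact value: proof of Theorem 1

Membership in EXP was noted in Section 3.2. Consider a one-tape deterministic machine that runs for at most $2^\ell$ steps on its input, where $\ell$ is at least the input length. Write its computation as a table, recording the state in the cell under the head. Add two boundary columns that are never visited.

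Introduce a variable $\xi(i,p,b)\in[0,1]$ for each time $i$, cell $p$ and possible content $b$. Impose the following inequalities:

- $\xi(i,p,b)\ge1$ for the known entries of the first row and of the boundary columns;
- $\xi(i+1,p,b)\ge\xi(i,p-1,b_1)+\xi(i,p,b_2)+\xi(i,p+1,b_3)-2$ whenever the contents $b_1,b_2,b_3$ produce $b$;
- $\xi(i,p,b)\le0$ whenever $b$ contains the rejecting state.

By induction on time, every solution equals 1 on the true entries of the table. So the system is infeasible if the machine rejects. If it accepts, the indicator of the true table is a solution. After padding the input to length $k=O(\ell)$, these systems form a linear-space family. By (2), the machine accepts if and only if $\operatorname{val}\ge t$.

*Part (b).* By the time hierarchy theorem [1], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language the reduction has $V=O(n)$. An $O(2^{\varepsilon V})$ algorithm with sufficiently small $\varepsilon$ would decide it in time $O(2^n)$.

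*Part (a).* Start from an EXP-complete language, for which $\ell$ is polynomial in the input length. It remains to make the threshold an integer. Begin a list with the chain game of Theorem 5, of length $m$, and set $\sigma=m\nu_0$.

For $e=e_0,e_0-1,\dots,1$, do the following if $\sigma$ is an odd multiple of $2^{-e}$. Append a game of odd length $m'\in\{e-1,e\}$ with full relations. Give it constant weights $h_i\equiv\frac12$, except that $h_1\equiv\frac14$ if $m'=e-1$. Its value is $2^{-e}$. Add $m'2^{-e}$ to $\sigma$, which makes $\sigma$ a multiple of $2^{1-e}$.

At the end $\sigma$ is an integer, and the list has total length $O(k^2)$. Apply Theorem 8 to three copies of the list. Equation (1) becomes
$$\operatorname{val}=t'-Qm(\nu-\nu_0)$$
with an integer $t'$ computable in polynomial time. Hence $\operatorname{val}\ge t'$ if and only if $\delta=0$. ∎

### 6.2 | Approximate value: proof of Theorem 2

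The violation of the preceding system can be doubly exponentially small. To obtain a larger gap we use the following result.

**Theorem (Feige and Kilian [7]).** *For every language in EXP there is a probabilistic polynomial-time referee with private coins, who exchanges private messages with two players and then names a winner, with the following property. On inputs in the language, the first player has a randomized strategy that wins with probability at least $2/3$ against every opponent. On all other inputs, the second player has such a strategy.*

Apply this to an EXP-complete language. By adding dummy bits we may assume that there are $R$ rounds, with $R$ polynomial in the input length, and that in each round each player receives a one-bit question and gives a one-bit answer. A player's transcript is then a word in $\{0,1\}^{2R}$.

Let $\pi(u,v)$ be the probability that the referee, given the answers in $u$ and $v$, asks exactly the questions in $u$ and $v$ and names the first player. This number is computable in polynomial space.

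We use the sequence form [15]. There are variables $x(u)\in[0,1]$ for transcript prefixes of even length and $y(v)\in[0,1]$ for all prefixes. With $b$ ranging over bits, the system is
$$x(\emptyset)=1,\qquad x(ub0)+x(ub1)=x(u)\quad(|u|<2R), \tag{3}$$
$$y(\emptyset)\ge\tfrac12,\qquad y(v)\le\begin{cases}y(v0)+y(v1),&|v|<2R\text{ even},\\ y(vb),&|v|\text{ odd},\\ \sum_{|u|=2R}\pi(u,v)x(u),&|v|=2R.\end{cases} \tag{4}$$
After clearing denominators and padding the input to a polynomial length $k$, these systems form a linear-space family. Clearing denominators can only increase violations.

Solutions of (3) correspond to strategies of the first player: $x(u)$ is the probability of giving the answers in $u$ when asked the questions in $u$. Against a deterministic opponent, the winning probability is $\sum_v\sum_u\pi(u,v)x(u)$, where $v$ runs over the transcripts consistent with that opponent.

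*Case 1: the input is in the language.* Take $x$ from the winning strategy. Define $y$ from the longest prefixes to the shortest, each time as large as the upper bounds in (4) allow. Then $y(v)$ is the probability that the second player's transcript starts with $v$ and the first player wins, when the second player gives the answers in $v$ and continues optimally. Thus $y(v)\in[0,1]$ and $y(\emptyset)\ge2/3$, so $\delta=0$.

*Case 2: the input is not in the language.* Let $x,y$ violate each constraint by at most $\delta$. Define
$$x'(\emptyset)=1,\qquad x'(ub0)=\min\{x(ub0),x'(u)\},\qquad x'(ub1)=x'(u)-x'(ub0).$$
Then $x'$ satisfies (3), and induction gives $x'(u)\ge x(u)-\frac12|u|\delta$. Some deterministic opponent holds $x'$ to winning probability at most $1/3$. Adding the inequalities (4) along this opponent's strategy gives
$$\tfrac12\ \le\ \tfrac13+\big(R\,2^{4R}+2^{2R+1}\big)\delta .$$
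Hence $\delta\ge2^{-k}$ if the padding is long enough.

By (2), $\operatorname{val}=t$ in Case 1, while $\operatorname{val}\le t-2^{-V/2-k}\le t-4\cdot2^{-V}$ in Case 2. An approximation within $2^{-V}$ distinguishes the two cases. ∎

### 6.3 | Compact formulations: proof of Theorem 3

Put $n=2^k$ and consider the system
$$2\xi_{j+1}\ge\xi_j\quad(0\le j\le n-2),\qquad \xi_{n-1}\le0 .$$
It is infeasible because $\xi_0=1$, so $\delta>0$. The vector $\xi_j=2^{-j}$ shows that $\delta\le2^{1-n}$. By (2),
$$0<t-\operatorname{val}\le V2^{1-n}.$$
The denominator of $t$ is at most $2^V$, so that of the value is at least $2^{n-1-V}/V$. Since $V=O(k)$, it has $2^{\Omega(V)}$ digits.

A finite optimum of a rational mixed-integer linear program has encoding length polynomial in that of the program [3, Section 4.8]. The second statement follows. ∎

This argument does not depend on how the program is constructed, or on how long its construction takes.

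## 7 | CPOP ON TREES: PROOF OF THEOREM 4

Membership in NP follows from [12, Theorem 8], which finds a worst attack on a given placement in polynomial time when the treewidth is bounded. For hardness we reduce from Vertex Cover. Let $H$ be a graph on $\{1,\dots,n\}$, and let $k\le n$ be the required cover size.

### 7.1 | Construction

Put $\sigma_u=u+2nu^2$. For $u\ne v$, the sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Let $B=5\sigma_n+1$ and $S=6B$. Create

- an item of size $B+\sigma_u$ for each vertex $u$;
- an item of size $4B-\sigma_u-\sigma_v$ for each edge $uv$;
- $k+S+1$ *large* items of size $S-1$.

A set of total size $S$ contains no large item, because no item has size 1. Since $5\sigma_n<B$, it must consist of one edge item and two vertex items. The sets of total size $S$ are therefore exactly the triples $\{u,v,uv\}$.

Let $I$ be the number of items, and put $K=S+1$ and $L=I+K$. The tree has a root and, for each item, a *center* adjacent to the root. The center of an item of size $c$ carries $c$ *legs*, each a path of $L$ nodes. Let $M$ be the number of legs plus $k$.

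Call $V-V(s,a)$ the *loss*. We show that the operator can keep the loss below $SL$ if and only if $H$ has a vertex cover of size $k$.

### 7.2 | From a cover to a placement

Put controllers at the far ends of all legs and at the centers of the cover. Suppose that an attack causes loss at least $SL$. Untouched legs survive, and $L>I+2$, so the attack hits at least $S$ legs. At most one attacked node remains to be placed.

A leg that is hit once and whose center survives loses only the attacked node. If neither the root nor a center is attacked, they all survive through an untouched leg, and the loss is at most $L+K<SL$.

So exactly $S$ legs are hit, once each, and the remaining attacked node is a center or the root. None of these legs has a surviving center, since otherwise the loss is at most $(S-1)L+I+2<SL$.

If a center is attacked, all other centers survive through an untouched leg. This is impossible, since every center has fewer than $S$ legs. So the root is attacked. A center now fails only if it has no controller and all its legs are hit. The items with failed centers therefore have total size $S$. They form a triple $\{u,v,uv\}$ that avoids the cover, a contradiction.

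### 7.3 | From a placement to a cover

Suppose that a placement keeps the loss below $SL$. The same then holds for attacks with fewer than $K$ nodes. Let $f$ be the number of legs without a controller.

If $f\ge S$, attacking the centers of $S$ such legs causes loss at least $SL$.

If $0<f<S$, fix an empty leg. At most $k+f<k+S$ legs hold more than one controller. Hence some large item, other than the item of the fixed leg, has at most one controller on each leg. Attack its center, the controllers on its legs, and the center of the fixed leg. This disables $S$ legs with at most $K$ nodes.

Therefore $f=0$, and at most $k$ items hold more controllers than they have legs. Mark these items. Every triple $\{u,v,uv\}$ contains a marked item, since otherwise attacking the root and the $S$ controllers of the triple disables $S$ legs. The marked vertices, together with one end of each marked edge, form a cover of size at most $k$. ∎

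## 8 | FINAL REMARKS

For networks of bounded treewidth, with a sufficiently large bound, the operator's problem is NP-complete and the simultaneous game is EXP-complete. The passage from lists of strategies to compact exact models, achieved for the attacker's problem in [11], cannot be repeated for the mixed value.

These are worst-case results. Our networks are not planar, $\beta$ is large, and $K$ and $M$ grow with $V$. The accuracy in Theorem 2 is exponentially fine. Some such restriction is needed: inverse-polynomial accuracy can be reached within the polynomial hierarchy [10], so it is not EXP-hard unless that hierarchy equals EXP.

The complexity of GVP on trees and on planar networks remains open, as does the conjecture of [12] for CPOP on interval graphs.

## A | PROOF OF THEOREM 5

### A.1 | A machine that samples a row

Fix the family. We use a one-tape probabilistic Turing machine working on $n=O(k)$ cells, where $n\ge k$. For a row $r$, its start configuration $S_r$ holds $\omega$ and $r$ in fixed positions.

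The machine draws uniform integers $j\in[0,2^k)$ and $u\in[0,2^{k+1})$, and computes $A_{rj}$. It stops in state $+$ if $u<2^k+A_{rj}$, and in state $-$ otherwise. When it stops, the head is on the first cell and the tape holds only $j$, in a fixed format. Call this final configuration $F_j^\pm$.

Every run from $S_r$ takes at most $\tau=2^{O(k)}$ steps. If $F_j^\pm$ is given the worth $\pm\xi_j$, then the expected worth of a run from $S_r$ is
$$4^{-k}(A\xi)_r. \tag{5}$$

Write configurations as words of length $n$, with the state recorded in the head cell. We may assume that each pair of a non-final state and a symbol has two equally likely instructions, and that every instruction moves the head. The two instructions count as distinct even if they have the same effect. A configuration, reachable or not, is *active* if its state is not final and neither instruction moves the head off the tape.

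Let $C$ be active, let $\iota$ be one of its instructions, and let $b$ be the symbol in the cell to which $\iota$ moves. We split the step into four changes of a single cell:

1. Replace the head cell by a new letter $[\iota]$, obtaining $C^{\iota,1}$.
2. Replace the target cell by a new letter $[\iota,b]$, obtaining $C^{\iota,2}$.
3. Give the old head cell its new content, obtaining $C^{\iota,3}$.
4. Give the target cell its new content, obtaining the successor configuration $C^{\iota,4}$.

For $d\le3$, the word $C^{\iota,d}$ is not a configuration, and it determines both $d$ and $C^{\iota,4}$. Let $\Sigma$ contain all the letters used, padded so that $|\Sigma|$ is a power of two.

Consider the following conditions on a function $z:\Sigma^n\to\mathbb R$. They are imposed for all $j$ and $r$, and for all active $C$, where $\iota,\iota'$ are the two instructions of $C$ in either order.
$$z(C)+\tfrac12z(C^{\iota,1})+\tfrac12z(C^{\iota',1})=0, \tag{6a}$$
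$$z(C^{\iota,d})+z(C^{\iota,d+1})=0\qquad(d=1,2,3), \tag{6b}$$
$$z(F_j^+)+z(F_j^-)=0, \tag{6c}$$
$$z(F_j^+)\ge0,\qquad z(S_r)\ge0, \tag{6d}$$
$$z(F_0^+)=1. \tag{6e}$$
Each equation (6a)–(6c) has the form $\sum_w\alpha_wz(w)=0$ with $\sum_w\alpha_w=2$, and its words differ in only one cell.

### A.2 | The chain game

Let $m=n+1$ and $P=|\Sigma|^n$. Give half of the letters of $\Sigma$ the sign $+$, and the others the sign $-$. For a random word $x\in\Sigma^m$ and for $w\in\Sigma^n$, put
$$p^\pm(w)=P\cdot\Pr[x_1\cdots x_n=w\text{ and }x_m\text{ has sign }\pm].$$
Consider these linear forms:

- (F1) $p^+(w)+p^-(w)$ for every $w\in\Sigma^n$;
- (F2) $\sum_w\alpha_wp^+(w)$ and $\sum_w\alpha_wp^-(w)$ for every equation (6a)–(6c);
- (F3) $2p^-(w)$ for every word $w$ in (6d);
- (F4) $p^+(F_0^+)+2p^-(F_0^+)$.

The words in each form differ in at most one cell. Hence each form equals $P\cdot\mathbb E\prod_if_i(x_i)$ for some functions $f_i:\Sigma\to\{0,\frac12,1,2\}$.

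The resulting sequences $(f_1,\dots,f_m)$ are recognized by a nondeterministic automaton with a constant number of states and position-dependent transitions. Indeed, apart from the last position and at most two adjacent positions at the head, each $f_i$ is the indicator of one letter. That letter ranges freely over a set determined by $i$, $\omega$ and the type of the form. The automaton guesses the type, checks these sets, and, except for (F1), checks that one permitted head pattern occurs at a permitted position.

Let $\Gamma$ be the set of triples (state, function, state). Let $R_i$ contain the pairs of consecutive transitions allowed at positions $i$ and $i+1$. The relation $R_1$ also enforces the initial state, and $R_{m-1}$ an accepting final state. For a triple $y$ with function $f$, put $h_i(x,y)=f(x)/4$.

This is a chain game, computable in polynomial time, whose alphabets depend only on the family. Its value is
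$$\nu=(1+\eta)\nu_0,\qquad \nu_0=\frac1{4^mP},$$
where $1+\eta$ is the minimum, over all distributions of $x$, of the largest form. The forms (F1) have average 1, so $\eta\ge0$. It suffices to show that $2^{-O(k)}\delta\le\eta\le\delta$.

### A.3 | Upper bound on $\eta$

Let $\xi$ attain the violation $\delta$. From any configuration $C$, run the machine until it reaches a configuration that is not active. Let $z(C)$ be the expected worth of this run, where runs that do not end in some $F_j^\pm$ are worth 0. Put $z(C^{\iota,d})=(-1)^dz(C^{\iota,4})$ for $d\le3$, and $z=0$ on all remaining words.

Then $|z|\le1$, and all conditions (6) hold, except that (5) gives only $z(S_r)\ge-\delta$. Choose a distribution with $p^\pm=(1\pm z)/2$. The forms (F1), (F2) and (F4) equal 1, and the forms (F3) are at most $1+\delta$. Thus $\eta\le\delta$.

### A.4 | Lower bound on $\eta$

Take a distribution for which every form is at most $1+\eta$. Put $p=p^++p^-$, $z=p^+-p^-$ and $\epsilon=4P\eta$. Since $\sum_wp(w)=P$, the forms (F1) give
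$$1-P\eta\le p(w)\le1+\eta .$$
Apply the identities
$$\pm z=2p^\pm-p,\qquad z=p-2p^-,\qquad z=3p-2(p^++2p^-)$$
to (F2), (F3) and (F4), respectively. As $P\ge2$ and $z\le p\le1+\epsilon$, every condition (6) holds with error at most $\epsilon$.

Let $\xi_0=1$, and for $j>0$ let $\xi_j$ be the point of $[0,1]$ nearest to $z(F_j^+)$. Then $z(F_j^\pm)$ is within $2\epsilon$ of $\pm\xi_j$. By (6a) and (6b), the value of $z$ at an active configuration is within $4\epsilon$ of its average over the two successors. Following the run from $S_r$ and using (5), we obtain
$$\big|z(S_r)-4^{-k}(A\xi)_r\big|\le(4\tau+2)\epsilon .$$
Since $z(S_r)\ge-\epsilon$ for every $r$, it follows that $\delta\le4^k(4\tau+3)\epsilon=2^{O(k)}\eta$. ∎

## B | PROOFS OF LEMMA 6 AND LEMMA 7

The choice of constants gives
$$\lambda\ge8Q,\qquad T/D=\lambda/4,\qquad Z+2Q\le2W.$$

### B.1 | Proof of Lemma 6

Let $\theta=\frac56-\frac{Q(1-\nu)}{3W}$. Then $\frac13\le\theta\le\frac56$, and
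$$1+(1-\theta)W+T=Z,\qquad 1+2W\theta=Z-Q(1-\nu). \tag{7}$$

Draw $x$ from an optimal strategy of the minimizer. In each layer $i$, independently, place two controllers:

- one at the site $(x_i,g_i)$, where $g_i$ is uniform in $\{1,\dots,D\}$;
- one at a uniformly chosen play leaf of the layer with probability $\theta$, and at a uniformly chosen test leaf otherwise.

Each leaf is chosen with probability at least $1/(6WN)$, and each block with probability $1/N$.

Fix a node set $a$. Let $b_i$ be the number of its nodes in layer $i$, and let $X_i$ be the expected number of survivors in that layer.

Call layer $i$ *quiet* if it has an unattacked switch and no unattacked switch of the layer has a conflict link to an unattacked node. All unattacked switches of a quiet layer have the same letter $\gamma_i$, and $a\supseteq a_i(\gamma_i)$. Call the layer *regular* if it is quiet and $b_i=\kappa$. We first show that every layer that is not regular satisfies
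$$X_i+\lambda(b_i-\kappa)\ \ge\ Z+2Q. \tag{8}$$

*Case 1: the layer is not quiet.* All its unattacked switches, if there are any, lie in one component. Indeed, if they have at least two letters, they form a connected complete multipartite graph. If they have one letter, they share an unattacked conflict neighbor.

Let $d$ be the number of blocks of the layer with fewer than $q$ attacked nodes. Then $b_i\ge q(N-d)$, so
$$b_i-\kappa\ge N-T-qd .$$
Each of these $d$ blocks has an unattacked switch with at least $W-q\ge W/2$ unattacked leaves. So one component contains at least $dW/2$ leaves of the layer, and it holds a controller with probability at least $d/(12N)$. Therefore
$$X_i\ \ge\ \frac{d^2W}{24N}\ \ge\ \lambda\frac{(qd)^2}{2N}\ \ge\ \lambda\Big(qd-\frac N2\Big).$$
The left-hand side of (8) is thus at least $\lambda(N/2-T)=\lambda W/2\ge2W$.

*Case 2: the layer is quiet and $b_i>\kappa$.* Count only the nodes served by the leaf controller within its own block and, if $\gamma_i=*$, those served by the site controller within the clique. Under $a_i(\gamma_i)$ alone, their expected number is at least $Z-Q$ by (7).

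Now consider an additional attacked node of the layer.

- If it lies in the block of the leaf controller, it removes at most $2W+1$ counted nodes. This has probability at most $1/N$.
- If it is the chosen site, it removes at most $T$ counted nodes. This has probability at most $1/D$.
- Otherwise it removes at most itself.

Its expected cost is therefore at most $1+\lambda/4\le\lambda/2$. Hence
$$X_i+\lambda(b_i-\kappa)\ \ge\ Z-Q+\tfrac\lambda2(b_i-\kappa)\ \ge\ Z+2Q,$$
which completes the proof of (8).

Next consider a maximal run of $\ell$ consecutive regular layers. Its consecutive letters are compatible, so they are all $*$ or all play letters. In the first case $X_i\ge Z$ in each layer, by (7).

In the second case write $\gamma_i=(y_i,g_i')$. The blocks contribute $Z-Q(1-\nu)$ per layer. The $\ell Q$ unattacked spine nodes, sites and shadows of the run are connected. They survive unless all $\ell$ chosen sites are covered, an event of probability
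$$\varrho=\mathbb E\prod_{i\text{ in the run}}h_i(x_i,y_i)\le2^{-\ell}.$$
Thus the run contributes at least
$$\ell Z+\ell Q(\nu-\varrho)\ \ge\ \ell Z-Q .$$
If $\ell=m$, then $y$ is admissible and $\varrho\le\nu$, so the contribution is at least $mZ$.

This proves the lemma when all layers are regular. Otherwise there are at most twice as many runs as non-regular layers. The surplus $2Q$ in (8) then pays for the deficits of all runs, and summing over the layers gives the claim. ∎

### B.2 | Proof of Lemma 7

With probability $2/3$, use the test attack. Otherwise, draw $y$ from an optimal strategy of the maximizer, draw independent uniform $g_i'\in\mathbb Z_8$, and use the play attack with letters $(y_i,g_i')$.

Fix a node set $s$. Let $j$ be the number of cliques that meet $s$, let $b$ be the number of controllers in blocks, and put $r=|s|-j-b\ge0$. Let $\varrho$ be the probability, given a play attack, that the spine component has no controller. We add up the components listed in Section 5.2.

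- The cliques in the test attack contribute $\frac23Tj=Wj$.
- The spine component contributes $\frac13mQ(1-\varrho)$.
- A controller on a play leaf contributes at most $\frac13(2W+1)+\frac23=\mu$. One on a test leaf contributes at most $\frac13+\frac23(W+1)=\mu$. One on a switch contributes no more than $\mu$.
- Isolated pads and shadows contribute at most $r$ in total.

Consequently,
$$\mathbb E\,V(s,a)-\mu|s|\ \le\ j(W-\mu)-r(\mu-1)+\tfrac13mQ(1-\varrho). \tag{9}$$
We must show that the right-hand side is at most
$$mZ-2m\mu=m(W-\mu)+\tfrac13mQ(1-\nu). \tag{10}$$

*Case 1: $j<m$ or $r>0$.* The first two terms on the right of (9) fall short of $m(W-\mu)$ by at least $W/3-1\ge Q$. The last term of (9) exceeds that of (10) by at most $\frac13mQ\nu$, which is at most $Q$ because $\nu\le2^{-m}$.

*Case 2: $j=m$ and $r=0$.* Each clique holds exactly one controller, and all other controllers are in blocks. If the controller of clique $i$ is at a site, let $x_i$ be the first coordinate of that site. If it is at a filler, every play attack removes it, and we choose $x_i$ arbitrarily.

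Given $y$, all $m$ clique controllers are removed with probability at least $\prod_ih_i(x_i,y_i)$. Hence $\varrho\ge\mathbb E_y\prod_ih_i(x_i,y_i)\ge\nu$, and the right-hand side of (9) is at most (10). ∎
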